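\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{note}[theorem]{Note}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\HB}{\hfill$\Box$}
\newcommand{\ra}{\rightarrow}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Trading Rules for Labeling\\ in Rule-based Constraint Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Apt and Monfroy solve constraint satisfaction problems by compiling each
explicitly given constraint into propagation rules and combining these
rules with labeling. The full set of rules can be exponentially large. We
study how much labeling is needed when only $R$ rules are kept.

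We consider one constraint of arity $n$ with $m=\lfloor n^r\rfloor$ tuples,
where $r$ and the domain size are fixed, and count the leaves of the
complete search tree in the worst case. The rules use no auxiliary
variables. The labeling strategy sees only the current domains and has to
serve every permutation of the constraint. With all rules, $m$ leaves
suffice.

We prove that with polynomially many rules $2^{\Theta(n)}$ leaves are needed.
At $R=n^{\log_2 m}$ there is a threshold at which the cost falls from
$2^{n^{\Theta(1)}}$ to $n^{\Theta(\log n)}$. A polynomial number of leaves
requires $2^{n^{\Omega(1)}}$ rules. More precisely, for $R=2^{n^\alpha}$,
where $0<\alpha<1$ and $r/\alpha$ is not an integer, the optimal number of
leaves is
\[
n^{\max\{r,\ r-1+(1-\alpha)\lfloor r/\alpha\rfloor\}+o(1)}.
\]
The lower bounds hold for arbitrary valid membership rules, and the upper
bounds use only equality rules.

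We also analyze the proposal of Apt and Monfroy to bound the number of
variables in a rule. If $s<k\le n$ and the constraint has at most
$\sum_{i\le s}\binom ki$ tuples, then the equality rules on at most $k$
variables leave at most $\sum_{i\le s}\binom ni$ leaves, for all finite
domains and all ways of labeling. This is tight up to a factor polynomial
in $k$ and $\log n$ in the number of tuples.
\end{abstract}

\section{Introduction}

\subsection{Background}

A finite domain constraint solver divides its work between constraint
propagation and search. In the approach of Apt and Monfroy \cite{AM01}
propagation is carried out by rules that are generated in advance from the
table of a constraint. The same rules are then used for every permutation
of that constraint and for every choice of the variable domains. Search is
carried out by labeling.

Two types of rules occur in this approach: the \emph{equality rules}
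\[
z_1=a_1,\ldots,z_\ell=a_\ell\ra y\neq a
\]
and the more general \emph{membership rules}
\[
z_1\in S_1,\ldots,z_\ell\in S_\ell\ra y\neq a.
\]
It is proved in \cite{AM01} that the valid membership rules enforce arc
consistency. For a single constraint they therefore make labeling free of
dead ends.

The obstacle is the number of rules. For constraints with many variables it
is suggested in the conclusions of \cite{AM01} to generate only the rules
with a bounded number of variables in the premise. The effect of this
restriction on the search is not analyzed there. Later work shows how to
delete rules without weakening the propagation \cite{BA05}, and that
exponentially many clauses can be needed to reach a prescribed strength of
propagation \cite{Bab13,GK13,KS20}.

This leaves open an attractive possibility. A solver does not need arc
consistency as such. It only needs a small search tree. Perhaps a small,
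well chosen set of rules always keeps the search tree of a constraint
polynomial in the size of its table. We show that for labeling guided by
the variable domains this is not so, and we determine what can be achieved
instead.

\subsection{Overview of Our Approach}

We examine the simplest task for such a solver: to enumerate the solutions
of a single constraint. Given a table of arity $n$ with at most $m$ tuples,
we may select any $R$ valid membership rules, of any length, and any
labeling strategy that picks the next variable by looking at the current
domains. The cost is the largest number of leaves of the search tree, over
all permutations of the table and all initial domains. We write $L$ for the
optimal cost for the worst table.

Fix the domain size and $r>0$, and let $m=\lfloor n^r\rfloor$. Our main
result, Theorem~\ref{thm:main}, is summarized in the following table. Here
and below $\log$ is the logarithm to the base 2.
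\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{|l|l|}
\hline
\mbox{number of rules } R & \mbox{number of leaves } L\\ \hline\hline
n^{c},\ \ c>0 \mbox{ fixed} & 2^{\Theta(n)}\\
n^{\beta\log m},\ \ 0<\beta<1 \mbox{ fixed} & 2^{n^{1-\beta+o(1)}}\\
n^{\beta\log m},\ \ \beta>1 \mbox{ fixed} & n^{\Theta(\log n)}\\
n^{\beta\log m},\ \ \beta\to\infty,\ \beta=n^{o(1)} & n^{(1+o(1))\log m/\log\beta}\\
2^{n^\alpha},\ \ 0<\alpha<1 \mbox{ fixed},\ r/\alpha\notin\mathbb Z &
 n^{\max\{r,\ r-1+(1-\alpha)\lfloor r/\alpha\rfloor\}+o(1)}\\ \hline
\end{array}
\]

For instance, take the tables with $n$ columns and $n$ rows. Arc consistency
gives at most $n$ leaves. To come within a factor $n^{o(1)}$ of this,
$2^{n^{\alpha}}$ rules suffice if $\alpha>1/2$ and do not suffice if
$\alpha<1/2$. The trade-off is not continuous: when $\alpha$ decreases
past $1/3$, the exponent of $L$ jumps from $4/3$ to $2$.

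The lower bounds use Boolean tables on which no short rule can fire as long
as few variables have received the value 1. A long rule can fire, but under
a random permutation it is unlikely that all variables of its premise have
been labeled.

The upper bounds in the last three lines are achieved by the rule sets
proposed in \cite{AM01}, that is, by all minimal valid equality rules up to
a given length. So, to the precision shown, this is the best way to spend
such a budget of rules. To analyze these rule sets we prove an inequality
of the Sauer--Shelah type that bounds the size of the join of all $k$-ary
projections of a table.

\subsection{Organization of the Paper}

In Section~\ref{sec:computing} we define search trees and the cost measure,
and in Section~\ref{sec:example} we illustrate them on a small table.
Section~\ref{sec:upper} contains the upper bounds. In
Section~\ref{sec:universal} we construct the hard tables and prove the lower
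bound for short rules, and in Section~\ref{sec:lower} we prove the lower
bound for arbitrary rules. The bounds are combined in
Section~\ref{sec:tradeoff}. Earlier work is discussed in
Section~\ref{sec:related}, and the questions that remain in
Section~\ref{sec:conclusions}.

\section{Computing with Rules and Labeling}
\label{sec:computing}

For integers $n,s\ge0$ we put
\[
B_n(s):=\sum_{i=0}^{s}\binom ni .
\]
So $B_n(s)=2^n$ for $s\ge n$. We shall use the standard estimates
$B_n(s)\le(n+1)^s$ and, for $1\le s\le n$,
$(n/s)^s\le B_n(s)\le(en/s)^s$.

A \emph{table} of arity $n$ is a non-empty set
$E\subseteq D_1\times\cdots\times D_n$, where the domains $D_i$ are finite.
We refer to its columns as $x_1,\ldots,x_n$. The table is \emph{Boolean} if
each $D_i$ is $\{0,1\}$. A set of assignments $y_1=b_1,\ldots,y_j=b_j$ to
distinct columns is \emph{supported} if some tuple of $E$ agrees with all
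of them.

\begin{definition}
Let $z_1,\ldots,z_\ell,y$ be distinct columns of $E$, where $\ell\ge0$.
\begin{itemize}
\item A \emph{membership rule} is an expression
$z_1\in S_1,\ldots,z_\ell\in S_\ell\ra y\ne a$, where $S_i$ is a subset of
the domain of $z_i$ and $a$ is an element of the domain of $y$. Its
\emph{width} is $\ell+1$. It is an \emph{equality rule} if each $S_i$ is a
singleton.
\item The rule is \emph{valid} if no tuple of $E$ satisfies both its premise
and $y=a$.
\item A valid equality rule is \emph{minimal} if its premise is supported
and no atom can be deleted from the premise without losing validity. \HB
\end{itemize}
\end{definition}

As in \cite{AM01}, a table is used through its permutations and
restrictions. A \emph{CSP based on $E$} is given by a permutation $\pi$ that
attaches the variables $v_1,\ldots,v_n$ bijectively to the columns of $E$,
and by an initial domain for each variable, included in the domain of its
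column. When $\pi$ is fixed we identify each variable with its column. If
no value is missing from the initial domains, we say that the CSP has
\emph{full domains}.

A rule can be applied when the current domain of each $z_i$ is included in
$S_i$. It then removes $a$ from the current domain of $y$. If $a$ was
present, we say that the rule \emph{fires}. The result of applying a set of
rules until none fires does not depend on the order of the applications,
since the rules act monotonically on the domains; see
\cite[Section 4]{AM01}. We call this result the \emph{closure}.

\begin{definition}
Consider a CSP based on $E$ and a set of rules $\RR$.
\begin{itemize}
\item A \emph{search tree for $\RR$} is built as follows. The root receives
the initial domains. At each node the domains are replaced by their
closure. If one of them is now empty, or all are singletons, the node is a
leaf. Otherwise a variable $y$ with at least two values is chosen. For each
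value $b$ in its domain an edge marked $y=b$ leads to a child in which the
domain of $y$ is set to $\{b\}$.
\item A \emph{labeling strategy} is a function that, given the current
domains of $v_1,\ldots,v_n$, returns the variable to be chosen. \HB
\end{itemize}
\end{definition}

Choosing the leftmost uninstantiated variable, or the leftmost one among
those with the fewest values, are labeling strategies. When we speak of
\emph{every} search tree, the variables may be chosen in any way at all.

A valid rule never removes a value of a tuple of $E$ that lies within the
current domains. So each tuple of $E$ within the initial domains appears at
a leaf, and the solutions are obtained by looking up the leaves in the
table. If $\RR$ enforces arc consistency, then either the root fails or all
leaves are solutions, so there are at most $|E|$ leaves.

\begin{definition}
$L_d(n,m,R)$ is the least number $L$ with the following property. For each
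table $E$ of arity $n$, with at most $m$ tuples and with domains of size at
most $d$, there exist a set of at most $R$ valid membership rules and a
labeling strategy such that for every CSP based on $E$ the resulting search
tree has at most $L$ leaves. \HB
\end{definition}

This number does not increase with $R$. For $d\ge2$ and $m\le2^n$ we have
\begin{equation}\label{eq:trivial}
m\le L_d(n,m,R)\le d^n .
\end{equation}

The strategy may depend on the table and on the rules, but it is not told
the permutation. Some restriction of this kind is necessary for a lower
bound, as the next observation shows. It is also natural, since the order
in which the variables of one constraint get instantiated is usually
dictated by the rest of the problem.

\begin{note}\label{not:trie}
Let $E$ have arity $n$, $m$ tuples and domains of size at most $d$. If the
labeling always takes the leftmost uninstantiated \emph{column}, then at
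most $nmd$ valid equality rules suffice to keep the number of leaves at
most $m$.
\end{note}
\begin{proof}
Take the rule $x_1=a_1,\ldots,x_{i-1}=a_{i-1}\ra x_i\ne b$ whenever
$(a_1,\ldots,a_{i-1})$ is a prefix of a tuple of $E$ and
$(a_1,\ldots,a_{i-1},b)$ is not. When $x_i$ is labeled, the values of
$x_1,\ldots,x_{i-1}$ followed by any remaining value of $x_i$ form a prefix
of a tuple. So every path is supported, and the paths to different leaves
are supported by different tuples.
\end{proof}

\section{An Example}
\label{sec:example}

Consider the following Boolean table with seven tuples.
\[
\begin{array}{|c|c|c|c|}
\hline
x_1&x_2&x_3&x_4\\ \hline\hline
0&0&0&0\\
1&1&0&0\\
1&0&1&0\\
1&0&0&1\\
0&1&1&0\\
0&1&0&1\\
0&0&1&1\\ \hline
\end{array}
\]
On any three columns every pattern except $111$ occurs. So the minimal
valid equality rules of width at most 3 are the twelve rules of the form
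\[
x_i=1,\ x_j=1\ra x_l\ne1 .
\]

Start with full domains and use only these rules. Nothing fires until two
variables have the value 1, and then the remaining ones are set to 0. So,
however the variables are chosen, the leaves are the eleven tuples with at
most two 1's. Four of them are not in the table. To exclude them we would
need rules of width 4, such as $x_1=1,x_2=0,x_3=0\ra x_4\ne0$.

Here $7=B_3(2)$ and $11=B_4(2)$. We shall see that this is the worst case:
for no table with four columns and seven tuples, over any domains, do the
equality rules of width at most 3 leave more than eleven leaves.

\section{Rules of Bounded Width}
\label{sec:upper}

Denote by $\RR_k(E)$ the set of all minimal valid equality rules for $E$ of
width at most $k$. It is produced by the \textsc{Equality Rules Generation}
algorithm of \cite{AM01} when its outer loop is stopped after the premises
with $k-1$ variables.

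\begin{definition}\mbox{}
\begin{itemize}
\item A set of assignments is \emph{$k$-supported} if each of its subsets
with at most $k$ elements is supported.
\item An \emph{assignment tree} is a finite rooted tree in which the edges
that leave a node assign distinct values to one column, and no column is
assigned twice on a path. A node may have just one child.
\item An assignment tree is \emph{$k$-supported} if the set of assignments
on each path is. \HB
\end{itemize}
\end{definition}

Each search tree is an assignment tree of height at most $n$. The next
lemma is all we need to know about the rules.

\begin{lemma}\label{lem:supported}
Let $G$ be a set of columns of $E$, with domains of size at most $d$, and let
$\RR$ consist of the rules in $\RR_k(E)$ that mention only columns of $G$.
Then $|\RR|\le(|G|d)^k$. Further, on each path of a search tree for a set
of rules that includes $\RR$, the assignments to the columns of $G$ form a
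$k$-supported set.
\end{lemma}
\begin{proof}
A rule in $\RR$ is determined by a sequence of $k$ column--value pairs, in
which the pair from the conclusion comes last and is repeated if necessary.
This gives the first claim.

Suppose that the second claim fails. Take an inclusion-minimal unsupported
set $A$ of at most $k$ assignments to columns of $G$ on one path. It is
non-empty because $E$ is. Let $y=b$ be its last element on the path. The
rule with the premise $A-\{y=b\}$ and the conclusion $y\ne b$ is valid and
minimal, so it belongs to $\RR$. Its premise holds at the node at which $y$
is labeled. So $b$ was removed from the domain of $y$ by the closure at
that node, which is a contradiction.
\end{proof}

\subsection{An Inequality of the Sauer--Shelah Type}

Our first bound does not depend on the size of the domains.

\begin{theorem}\label{thm:sauer}
Let $0\le s<k\le n$ and $|E|\le B_k(s)$. Then each $k$-supported assignment
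tree of height at most $n$ has at most $B_n(s)$ leaves. In particular, if
$E$ has arity $n$, then
\begin{enumerate}
\item every search tree for $\RR_k(E)$ has at most $B_n(s)$ leaves,
\item the join of all $k$-ary projections of $E$ has at most $B_n(s)$ tuples.
\end{enumerate}
\end{theorem}
\begin{proof}
Claim (i) follows from the main claim by Lemma~\ref{lem:supported}. For (ii)
apply the main claim to the tree of all prefixes of the tuples in the join.

To prove the main claim, extend $B_n$ to the reals $\sigma\ge-1$ by putting
$B_n(-1):=0$ and interpolating linearly between consecutive integers. Then
$B_n$ is strictly increasing on $[-1,n]$ and constant afterwards, and for
$n\ge1$ and $\sigma\ge0$
\begin{equation}\label{eq:pascal}
B_n(\sigma)=B_{n-1}(\sigma)+B_{n-1}(\sigma-1).
\end{equation}
We prove the claim with $s$ replaced by an arbitrary real $\sigma\in[0,k)$.
We use induction on the height bound $n$, simultaneously for all $k$,
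$\sigma$ and $E$.

If $n=k$, then each path is supported and different leaves need different
tuples. So there are at most $|E|\le B_k(\sigma)$ leaves. The claim is also
clear for a tree with one node.

So let $n>k$ and let the edges that leave the root assign values to $y$.
For such an edge $y=b$ let $\ell_b$ be the number of leaves below it, let
$E_b$ be the set of tuples of $E$ with $y=b$, and let $m_b:=|E_b|\ge1$. The
subtree below this edge is $k$-supported for $E$ and $(k-1)$-supported for
$E_b$. Put
\[
U:=B_{k-1}(\sigma),\qquad V:=B_{k-1}(\sigma-1).
\]
Then $V<U$, since $\sigma-1<k-1$, and $\sum_b m_b\le U+V$ by
\eqref{eq:pascal}.

We define a function $\varphi$ on $[0,U]$. Each $z\in[0,U)$ equals
$B_{k-1}(\tau)$ for a unique $\tau$ with $-1\le\tau<\min(\sigma,k-1)$, and
we put $\varphi(z):=B_{n-1}(\tau)$. Further, we put
$\varphi(U):=B_{n-1}(\sigma)$. On $[0,U)$ this function is continuous and
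piecewise linear, with the successive slopes
\[
\binom{n-1}{i}\Big/\binom{k-1}{i},\qquad i=0,1,\ldots
\]
These slopes are positive and increasing, since $n>k$. Also, $\varphi(U)$ is
at least the limit of $\varphi$ at $U$ from the left. So $\varphi$ is
increasing and convex on $[0,U]$. Note that $\varphi(0)=0$ and
$\varphi(V)=B_{n-1}(\sigma-1)$.

Put $z_b:=\min(m_b,U)$. We claim that $\ell_b\le\varphi(z_b)$.

\smallskip\noindent\emph{Case 1.} $m_b\ge U$. The induction hypothesis for
$k$, $\sigma$ and $E$ gives $\ell_b\le B_{n-1}(\sigma)=\varphi(U)$.

\smallskip\noindent\emph{Case 2.} $m_b<U$. Since $m_b\ge1$, we have
$m_b=B_{k-1}(\tau)$ with $0\le\tau<k-1$. The induction hypothesis for $k-1$,
$\tau$ and $E_b$ gives $\ell_b\le B_{n-1}(\tau)=\varphi(m_b)$.

\smallskip
As long as two of the numbers $z_b$ lie strictly between $0$ and $U$, move
them apart, keeping their sum, until one of them reaches $0$ or $U$. By
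convexity this does not decrease $\sum_b\varphi(z_b)$. In the end at most
one number lies strictly between $0$ and $U$. The sum of all the numbers is
at most $U+V<2U$. So at most one of them equals $U$, and if one does, then
the others add up to at most $V$. Hence
\[
\sum_b\ell_b\le\varphi(U)+\varphi(V)
=B_{n-1}(\sigma)+B_{n-1}(\sigma-1)=B_n(\sigma).\qedhere
\]
\end{proof}

\subsection{Wide Rules}

When $k$ is a power of $n$, the rounding of $s$ to an integer in
Theorem~\ref{thm:sauer} can cost a power of $n$. The next bound avoids this
loss.

\begin{theorem}\label{thm:wide}
Let $E$ have arity $n$ and at most $m$ tuples, where $m\ge2$. Suppose that
$h:=\lfloor k/2\rfloor>2\ln m$ and put $\eps:=(\ln m)/h$. Then the number of
leaves of every search tree for $\RR_k(E)$ is at most
\[
m+\frac mh\sum_{j\ge0:\ m\eps^j>h}\binom nj\eps^j .
\]
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:supported} the tree is $k$-supported. We attach a set
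$F_\nu\subseteq E$ to each node $\nu$, starting with $E$ at the root.
Suppose that $y$ is labeled at $\nu$. Call a value $b$ \emph{dominant} at
$\nu$ if $y=b$ holds in at least $(1-\eps)|F_\nu|$ tuples of $F_\nu$. The
child reached by $y=b$ receives the whole of $F_\nu$ if $b$ is dominant.
Otherwise it receives the tuples of $F_\nu$ with $y=b$, and we call the edge
\emph{selected}. So $F_\nu$ consists of the tuples that agree with all
selected edges above $\nu$.

After $h$ selected edges fewer than $m(1-\eps)^h\le1$ tuples would be left,
which is impossible in a $k$-supported tree. So each path has fewer than
$h$ selected edges, and each $F_\nu$ is non-empty. Since $\eps<1/2$, each
node has at most one dominant value.

At most $m$ leaves have a supported path. Consider any other leaf $\nu$. Take
the selected edges on its path and add, for each tuple of $F_\nu$, one edge
of the path with which this tuple disagrees. The resulting set is
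unsupported, so it has more than $k\ge2h$ elements. Hence $|F_\nu|>h$.

Call a selected edge \emph{rare} if it leaves a node that has a dominant
value. The rare edges that leave $\nu$ pass on at most $\eps|F_\nu|$ tuples
in total. So a leaf $\nu$ below exactly $j$ rare edges has
$|F_\nu|\le m\eps^j$. If its path is unsupported, it follows that
$m\eps^j>h$.

Let $W_j(\nu)$ be the sum of $|F_\mu|$ over the leaves $\mu$ that are reached
from $\nu$ through exactly $j$ rare edges. We claim that if the subtree at
$\nu$ has height at most $i$, then
\[
W_j(\nu)\le|F_\nu|\binom ij\eps^j .
\]
This is clear for a leaf, and we proceed by induction on $i$. If $\nu$ has
no dominant value, then its children receive disjoint subsets of $F_\nu$,
so $W_j(\nu)\le|F_\nu|\binom{i-1}{j}\eps^j$. Otherwise
\[
W_j(\nu)\le|F_\nu|\binom{i-1}{j}\eps^j+\eps|F_\nu|\binom{i-1}{j-1}\eps^{j-1}
=|F_\nu|\binom ij\eps^j ,
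\]
where $\binom{i-1}{-1}=0$. Applying the claim to the root, we see that at
most $(m/h)\binom nj\eps^j$ leaves have an unsupported path with exactly $j$
rare edges.
\end{proof}

\subsection{Fewer Rules}

For $k=\lfloor\log m\rfloor+1$ the set $\RR_k(E)$ can have about
$n^{\log m}$ rules. If this is too many, we keep only the rules that act
within a group of columns.

\begin{theorem}\label{thm:groups}
Let $E$ have arity $n$, at most $m$ tuples and domains of size at most $d$.
Let $k:=\lfloor\log m\rfloor+1$ and $g\in[1..n]$. There is a set of at most
$n(gd)^k$ valid equality rules for which every search tree has at most
$(nd+1)^{\lceil n/g\rceil(k-1)}$ leaves.
\end{theorem}
\begin{proof}
Partition the columns into $\lceil n/g\rceil$ groups of size at most $g$ and
take for each group $G$ the rules from Lemma~\ref{lem:supported}.

Along a path maintain for each group $G$ a set $F_G$, initially $E$. At a
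node at which $y\in G$ is labeled, fix a most frequent value of $y$ in $F_G$.
Call an edge $y=b$ with any other value $b$ a \emph{surprise}. After a
surprise keep in $F_G$ only the tuples with $y=b$; after other edges change
nothing. Each surprise at least halves $F_G$. Since $m<2^k$, a set of $k$
surprises in one group on one path would be unsupported, contrary to
Lemma~\ref{lem:supported}. So a path has at most $\lceil n/g\rceil(k-1)$
surprises.

Where two paths part, at least one of them takes a surprise $y=b$, and the
other does not contain this assignment. So a leaf is determined by the set
of the assignments made by its surprises. There are at most $nd$ different
assignments, and the bound follows.
\end{proof}

\section{Universal Tables}
\label{sec:universal}

We now turn to the lower bounds. The table of Section~\ref{sec:example} has
the following property for $k=3$ and $s=2$.

\begin{definition}
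A Boolean table is \emph{$(k,s)$-universal} if each set of at most $k$
assignments to distinct columns, at most $s$ of which assign the value 1,
is supported. \HB
\end{definition}

Small tables of this kind are obtained by the usual random construction of
cover-free families; see Section~\ref{sec:related}. We include the proof
because we need the bound for all values of the parameters.

\begin{lemma}\label{lem:universal}
For $1\le k\le n$ and $s\ge0$ there is a $(k,s)$-universal table of arity $n$
with at most
\[
M(n,k,s):=(4\min(s,k)+2)\,\lceil k\ln(2n)\rceil\,B_k(s)
\]
tuples.
\end{lemma}
\begin{proof}
For each $j\in[0..\min(s,k)]$ draw $(4j+2)\lceil k\ln(2n)\rceil\binom kj$
random tuples, in which each entry is 1 with probability $j/k$, all
independently.

The number $X$ of 1's of such a tuple in $k$ given columns is binomially
distributed, and $j$ is both its mean and its most likely value. By
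Markov's inequality $\Pr(X\le2j)>1/2$, so $\Pr(X=j)>1/(4j+2)$. Hence a given
pattern with $j$ 1's on these columns is matched by one such tuple with
probability greater than $1/\big((4j+2)\binom kj\big)$. It is missed by all
of them with probability less than $(2n)^{-k}$.

There are at most $(2n)^k$ patterns on sets of $k$ columns. So with positive
probability all those with at most $s$ 1's are matched. A pattern on fewer
columns can be padded with 0's.
\end{proof}

For rules of bounded width we get a lower bound at once, with no
restriction on the labeling.

\begin{theorem}\label{thm:width}
Consider a CSP with full domains based on a $(k,s)$-universal table of arity
$n$. Every search tree for a set of valid membership rules of width at most
$k$ has at least $B_n(s)$ leaves.
\end{theorem}
\begin{proof}
Let $p\in\{0,1\}^n$ have at most $s$ 1's and lie within the current domains.
Suppose that a rule removes a value of $p$. Then $p$ satisfies its premise
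and violates its conclusion. Some tuple of the table agrees with $p$ on the
at most $k$ columns of this rule, so the rule is not valid.

Consequently $p$ survives each closure and passes from each inner node to
one child. It reaches a leaf, whose domains are then the singletons given
by $p$. So different tuples $p$ reach different leaves.
\end{proof}

Thus the bound $B_n(s)$ of Theorem~\ref{thm:sauer} is reached by a table
that is larger than $B_k(s)$ by a factor of only $O(k^2\log n)$.

For $n=k+1$ and $s<k$ it is reached exactly. Take the tuples in which the
number of 1's is one of $s,s-2,s-4,\ldots$ By Pascal's rule there are
$B_k(s)$ of them. They form a $(k,s)$-universal table, since the one
remaining column can be used to adjust the parity.

\section{Rules of Arbitrary Width}
\label{sec:lower}

Theorem~\ref{thm:width} says nothing about wide rules, and
Note~\ref{not:trie} shows that a few of them can be very effective for one
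order of the columns. We now show that they are not effective for all
permutations at once. To obtain the exact exponent in the last line of our
main result we add $w$ unconstrained columns to the table. In all other
cases we shall take $w=0$ and $u=t$.

\begin{theorem}\label{thm:lower}
Let $w\ge0$ and $k,s,u,t\ge1$ be integers with $w+u\le t\le n$. Let $F$ be a
$(k,s)$-universal table of arity $n-w$ and let $E:=\{0,1\}^w\times F$. Fix at
most $R$ valid membership rules for $E$ and a labeling strategy. For the CSP
with full domains and a uniformly random permutation $\pi$, the expected
number of leaves is at least
\[
2^w\,B_u(s)\,\frac{\binom{t-u}{w}}{\binom nw}\,
\Big(1-R\Big(\frac tn\Big)^{k}\Big).
\]
\end{theorem}
\begin{proof}
Call the first $w$ columns \emph{free}. The \emph{trigger} of a rule is the
set of the non-free columns $z$ for which its premise contains $z\in\{0\}$ or
$z\in\{1\}$. A rule is \emph{long} if its trigger has at least $k$ elements.

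First run the strategy on full domains with no rules at all. For
$p\in\{0,1\}^t$ let $y_1(p),\ldots,y_t(p)$ be the variables it chooses when
the successive values are $p_1,\ldots,p_t$. These variables are distinct and
do not depend on $\pi$, and $y_i(p)$ depends only on $p_1,\ldots,p_{i-1}$.

By a \emph{plan} we mean a pair $(Q,p)$ such that
\begin{itemize}
\item $Q$ is a subset of $[1..t-u]$ with $w$ elements,
\item $p\in\{0,1\}^t$, and $p_i=0$ for all $i\in[1..t-u]-Q$,
\item at most $s$ of the last $u$ entries of $p$ equal 1.
\end{itemize}
There are $\binom{t-u}{w}2^wB_u(s)$ plans. A plan \emph{succeeds} for $\pi$ if
\begin{itemize}
\item[(a)] the variables $y_i(p)$ with $i\in Q$ are those attached to the
free columns, and
\item[(b)] no long rule has its trigger included in the set of the columns
of $y_1(p),\ldots,y_t(p)$.
\end{itemize}

Condition (a) has probability $1/\binom nw$. Given (a), the other $t-w$
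variables $y_i(p)$ occupy a uniformly random set of $t-w$ out of the $n-w$
non-free columns. This set includes a given set of at least $k$ columns
with probability at most $\big(\frac{t-w}{n-w}\big)^k\le(t/n)^k$. So each
plan succeeds with probability at least $(1-R(t/n)^k)/\binom nw$. It remains
to show that for a fixed $\pi$ the search tree has at least as many leaves
as there are successful plans.

For a plan $(Q,p)$ let $p^*$ be the shortest prefix of $p$ that has $s$ 1's
at positions outside $Q$, or $p$ itself if there is no such prefix.

\smallskip\noindent\emph{Step 1.} If $(Q,p)$ succeeds, then the search tree
has a path from the root with the edges $y_i(p)=p_i$, for $i\le|p^*|$.

Take $i<|p^*|$ and consider the domains in which $y_j(p)$ has the value $p_j$
for $j\le i$, while all other domains are $\{0,1\}$. By (a) and the choice of
$p^*$, at most $s-1$ non-free columns have the value 1. Suppose that a rule
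with the conclusion $y\ne a$ fires. Its trigger consists of labeled columns,
so by (b) it has at most $k-1$ elements. Take the assignments to the
trigger, together with $y=a$ if $y$ is not free. These are at most $k$
assignments, at most $s$ of which assign 1, so a tuple of $F$ agrees with
them. Extend this tuple to the free columns by values from their current
domains, taking $a$ for $y$ if $y$ is free. We get a tuple of $E$ that
satisfies the premise of the rule and $y=a$. This contradicts validity.

So no rule fires. Since $i<t\le n$, a node with these domains is not a leaf,
and the strategy chooses $y_{i+1}(p)$ at it, with both values available.
The claim follows by induction on $i$.

\smallskip\noindent\emph{Step 2.} If $(Q,p)$ and $(Q',p')$ succeed and $p^*$
is a prefix of $(p')^*$, then the two plans coincide.

Since $s\ge1$, we have $|p^*|>t-u$. So $y_i(p)=y_i(p')$ for $i\le t-u$, and
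by (a) $Q=Q'$. If $p^*=p$, then $p=p'$. Otherwise $p^*$ already has $s$ 1's
outside $Q$, so both $p$ and $p'$ continue it by 0's, and again $p=p'$.

\smallskip
So different successful plans lead to nodes of which neither lies in the
subtree of the other. Each of these subtrees contains a leaf.
\end{proof}

Taking $w=0$ and $u=t$ and using Lemma~\ref{lem:universal} we obtain the
following special case.

\begin{note}\label{not:lower}
Let $d\ge2$, $s\ge1$ and $k,t\in[1..n]$. If $M(n,k,s)\le m$ and
$R(t/n)^k\le1/2$, then $L_d(n,m,R)\ge B_t(s)/2$. \HB
\end{note}

\section{Relating the Number of Rules to the Cost of Labeling}
\label{sec:tradeoff}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Fix $d\ge2$ and $r>0$. Let $m:=\lfloor n^r\rfloor$ and $L:=L_d(n,m,R)$, and
let $n$ tend to infinity.
\begin{enumerate}
\item If $R=n^c$ for a fixed $c>0$, then $L=2^{\Theta(n)}$.
\item If $R=n^{\beta\log m}$ for a fixed $\beta\in(0,1)$, then
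$L=2^{n^{1-\beta+o(1)}}$.
\item If $R=n^{\beta\log m}$ for a fixed $\beta>1$, then
$L=n^{\Theta(\log n)}$.
\item If $R=n^{\beta\log m}$, where $\beta\to\infty$ and $\beta=n^{o(1)}$,
then $L=n^{(1+o(1))\log m/\log\beta}$.
\item If $R=2^{n^\alpha}$ for a fixed $\alpha\in(0,1)$ such that $r/\alpha$
is not an integer, then
\[
L=n^{\max\{r,\ r-1+(1-\alpha)\lfloor r/\alpha\rfloor\}+o(1)}.
\]
\end{enumerate}
The lower bounds hold already for Boolean tables. The upper bounds are
achieved by equality rules and hold for every search tree.
\end{theorem}
\begin{proof}
Put $\lambda:=\log m=r\log n+o(1)$. All inequalities below are meant for
large $n$.

\medskip\noindent(i) and (ii). For the lower bounds take
\[
k:=\lfloor\lambda-4\log\log n\rfloor,\qquad s:=t:=\lfloor n(2R)^{-1/k}\rfloor .
\]
Then $M(n,k,s)=O(2^k\log^3n)\le m$ and $R(t/n)^k\le1/2$. So
Note~\ref{not:lower} gives $L\ge2^{t-1}$. In (i) we have $t=\Omega(n)$, and
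in (ii) we have $t=n^{1-\beta-o(1)}$.

The upper bound in (i) is \eqref{eq:trivial}. For (ii) use
Theorem~\ref{thm:groups}, now with $k:=\lfloor\lambda\rfloor+1$, and
$g:=\lfloor(R/n)^{1/k}/d\rfloor=n^{\beta-o(1)}$. It gives at most $R$ rules
and $\log L=O((n/g)\log^2n)$.

\medskip\noindent(iii). For the upper bound take
$k:=\lfloor\lambda\rfloor+1$. By Lemma~\ref{lem:supported},
$|\RR_k(E)|\le(nd)^k\le R$. Since $m\le2^k-1=B_k(k-1)$,
Theorem~\ref{thm:sauer} gives $L\le B_n(k-1)\le(n+1)^\lambda$.

For the lower bound take $t:=\lfloor\sqrt n\rfloor$,
$k:=\lceil2\beta\lambda\rceil+1$ and $s:=\lfloor\delta k\rfloor$, where the
constant $\delta>0$ is so small that
$B_k(s)\le(e/\delta)^{\delta k}\le\sqrt m$. Then $M(n,k,s)\le m$ and
$R(t/n)^k\le n^{-1/2}$. Note~\ref{not:lower} gives
$L\ge(t/s)^s/2=n^{\Omega(\log n)}$.

\medskip\noindent(iv). Put $q:=\lambda/\log\beta$. Then $q\to\infty$ and
$q=o(\lambda)$. For the upper bound take
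\[
k:=\lfloor\beta\lambda/2\rfloor,\qquad
s:=\lceil\lambda/\log(\beta/3)\rceil=(1+o(1))q .
\]
Then $(nd)^k\le R$ and $s\le\lambda<k\le n$. Also
$B_k(s)\ge(k/s)^s\ge(\beta/3)^s\ge m$. So Theorem~\ref{thm:sauer} gives
$L\le(n+1)^s$.

For the lower bound fix $\delta\in(0,1)$ and take
\[
t:=\lfloor n^{1-1/\log\beta}\rfloor,\qquad
k:=\lceil(\beta\lambda+1)\log\beta\rceil,\qquad
s:=\lfloor(1-\delta)q\rfloor .
\]
Then $R(t/n)^k\le1/n$. Since $ek/s=O(\beta\log^2\beta)=\beta^{1+o(1)}$, we have
$B_k(s)\le m^{1-\delta+o(1)}$. Since $k=n^{o(1)}$, it follows that
$M(n,k,s)\le m$. Note~\ref{not:lower} gives
$L\ge(t/s)^s/2=n^{(1-\delta-o(1))q}$, and $\delta$ was arbitrary.

\medskip\noindent(v). Put now $q:=\lfloor r/\alpha\rfloor$, so that
$q\alpha<r<(q+1)\alpha$. For the upper bound take
$k:=\lfloor n^\alpha/\log(nd)\rfloor$, so that $(nd)^k\le R$. In
Theorem~\ref{thm:wide} we have $h=n^{\alpha-o(1)}$ and
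$\eps=n^{-\alpha+o(1)}$. Hence $m\eps^q<h$, and only the terms with
$j\le q-1$ occur in the sum. Since $n\eps\ge1$, we get
\[
L\le m+\frac mh\,q\,(n\eps)^{q-1}\le n^r+n^{r-1+(1-\alpha)q+o(1)} .
\]

By \eqref{eq:trivial} we have $L\ge m$, which is the required lower bound if
$q\le1$. For $q\ge2$ take $s:=q-1$ and $k:=\lceil n^\alpha\log^2n\rceil$. Then
$M:=M(n,k,s)=n^{q\alpha+o(1)}$. Put
\[
w:=\lfloor\log(m/M)\rfloor,\qquad u:=\lfloor n/(4w)\rfloor,\qquad t:=n-u .
\]
So $2^w=n^{r-q\alpha-o(1)}$, $w=\Theta(\log n)$ and $u=\Theta(n/\log n)$. By
Lemma~\ref{lem:universal} there is a $(k,s)$-universal table $F$ of arity
$n-w$ with at most $M$ tuples. Then $\{0,1\}^w\times F$ has at most $m$
tuples, and we apply Theorem~\ref{thm:lower} to it.

The quotient $\binom{t-u}{w}/\binom nw$ is the probability that a random set
of $w$ out of $n$ elements avoids $2u$ given ones. So it is at least
$1-2uw/n\ge1/2$. Further, $R(t/n)^k\le\exp(n^\alpha-ku/n)\le1/2$, because
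$ku/n=\Omega(n^\alpha\log n)$. Therefore
\[
L\ge\tfrac14\,2^wB_u(q-1)=n^{r-q\alpha+q-1-o(1)}=n^{r-1+(1-\alpha)q-o(1)}.\qedhere
\]
\end{proof}

The exponent in (v) tends to infinity as $\alpha$ tends to 0. So for each $c$
there is an $\alpha>0$ such that, for large $n$, more than $2^{n^\alpha}$
rules are needed to guarantee at most $n^c$ leaves.

If the width of the rules is bounded instead of their number, we can find
the leading constant of the exponent also at logarithmic width, and no
restriction on the labeling is needed. Let
$H(x):=-x\log x-(1-x)\log(1-x)$.

\begin{theorem}\label{thm:entropy}
Fix $r>0$ and $c>1$, and let $\gamma\in(0,1/2)$ satisfy $H(\gamma)=1/c$. Let
$m:=\lfloor n^r\rfloor$ and $k:=\lfloor c\log m\rfloor$. Consider the tables
of arity $n$ with at most $m$ tuples.
\begin{enumerate}
\item For each such table $E$, every search tree for $\RR_k(E)$ has at most
$n^{(\gamma+o(1))k}$ leaves.
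\item For some such Boolean table, with full domains, every search tree for
a set of valid membership rules of width at most $k$ has at least
$n^{(\gamma-o(1))k}$ leaves.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $x\in(0,1/2)$ and put $s:=\lfloor xk\rfloor$. By Stirling's formula
$B_k(s)=m^{cH(x)+o(1)}$ and $B_n(s)=n^{(x+o(1))k}$. If $x>\gamma$, then
$m\le B_k(s)$ for large $n$ and Theorem~\ref{thm:sauer} applies. If
$x<\gamma$, then $M(n,k,s)\le m$ for large $n$, and
Lemma~\ref{lem:universal} and Theorem~\ref{thm:width} apply. Now let $x$ tend
to $\gamma$.
\end{proof}

\section{Related Work}
\label{sec:related}

\subsection{The Size of Rule Sets}

The equality and membership rules, the use of a table through its
permutations, and the idea of bounding the number of variables in a premise
are all due to \cite{AM01}. Brand and Apt \cite{BA05} reduce the generated
sets by deleting redundant rules. This leaves the closure unchanged, and
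with it the search tree.

For Boolean domains the rules correspond to steps of unit propagation, and
arc consistency corresponds to propagation completeness. Exponential lower
bounds on the size of propagation complete formulas are proved in
\cite{Bab13,GK13,KS20}, and for unit refutation complete formulas in
\cite{GK13,KS20}.

The closest work in spirit is that of Gwynne and Kullmann \cite{GK13}, who
also trade the size of a representation against the effort of inference.
They separate exponentially the consecutive levels of a hierarchy of
generalized unit propagation. Like ours, their lower bounds ask which
clauses must be present for a first inference to be possible. In their
setting the functions are given by formulas and the branching variables
are chosen optimally. For explicitly given tables Note~\ref{not:trie} shows
that an optimal choice makes the question trivial. We know of no earlier
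bounds on the trade-off in terms of the number of tuples.

With auxiliary variables the situation is different. Bacchus \cite{Bac07}
enforces arc consistency by unit propagation on a formula of size linear in
the table, using one new variable for each tuple. Our lower bounds show what
it costs to do without new variables, even if arc consistency is given up.

\subsection{Projections of a Table}

The network of all $k$-ary projections of a relation is the minimal network
of Montanari \cite{Mon74}, defined there for $k=2$. Dechter and Pearl
\cite{DP92} asked how hard it is to decide whether its solutions are exactly
the tuples of the relation, and Gottlob \cite{Got12} proved this problem
coNP-complete for each $k\ge2$. Theorem~\ref{thm:sauer}(ii) bounds the number
of these solutions.

Two classical results also bound this number. Shearer's inequality
\cite{CGFS86} gives $|E|^{n/k}$, which is exponential in $n$ when $k$ is
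proportional to $\log|E|$. The Sauer--Shelah lemma \cite{Sau72,She72} gives the
Boolean case of Theorem~\ref{thm:sauer}(ii) for $s=k-1$. Its proof by means
of Pascal's rule is the model for ours, and a version of the lemma for trees
can be found in \cite{Bha21}.

Bondy and Hajnal conjectured that a set of Boolean tuples each of whose
$k$-ary projections has at most $B_k(s)$ elements has, for large $n$, at most
$B_n(s)$ elements. This was refuted by Bukh and Goaoc \cite{BG19}; see also
\cite{AMS19} for further results on the size of projections. The hypothesis
of Theorem~\ref{thm:sauer} is stronger: all the projections have to be
covered by one table with at most $B_k(s)$ tuples.

\subsection{Proof Techniques}

The proof of Theorem~\ref{thm:groups} is the halving argument of on-line
learning \cite{Lit88}, applied in each group. In Theorem~\ref{thm:wide} we
distinguish balanced from unbalanced splits of the remaining tuples. Related
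ideas occur in query learning \cite{Heg95} and in learning with two kinds of
mistakes \cite{HLL00}.

For $s\ge k$ the $(k,s)$-universal tables correspond to the $k$-independent
families of \cite{KS73}, and for $s<k$ they are a form of cover-free
families; see \cite{SWZ00}. We claim no novelty for
Lemma~\ref{lem:universal}. The estimate for condition (b) in
Theorem~\ref{thm:lower} is the usual averaging argument for Tur\'an numbers.

\section{Conclusions}
\label{sec:conclusions}

We asked whether the exponential rule sets of \cite{AM01} can be replaced by
small ones at the price of a moderate amount of labeling. Without auxiliary
variables, and with labeling guided by the domains, the worst-case answer is
negative already for the enumeration of the solutions of one Boolean
constraint with polynomially many tuples. Quasi-polynomially many rules are
necessary and sufficient for a quasi-polynomial search tree, while a
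polynomial search tree needs $2^{n^{\Omega(1)}}$ rules.

On the positive side, in the ranges (iii)--(v) of Theorem~\ref{thm:main} no
selection of membership rules improves, to the precision stated there, on
simply taking all minimal valid equality rules up to the affordable width.

Several questions remain. In Theorem~\ref{thm:main}(iii) we determined the
exponent only up to a constant factor, and we did not treat the boundary
cases $\beta=1$ and $r/\alpha\in\mathbb Z$. Our bounds concern the complete
search tree of one constraint, so they do not settle the cost of finding a
first solution or of combining several constraints. Finally, it would be
interesting to know how the trade-off changes when auxiliary variables are
allowed, but with far fewer values in total than the table has tuples.

\begin{thebibliography}{99}
\small

\bibitem{AMS19}
N.~Alon, G.~Moshkovitz and N.~Solomon.
Traces of hypergraphs.
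\emph{Journal of the London Mathematical Society} 100, 2019.
arXiv:1804.10717.

\bibitem{AM01}
K.~R. Apt and E.~Monfroy.
Constraint programming viewed as rule-based programming.
\emph{Theory and Practice of Logic Programming} 1, 2001.
arXiv:cs/0003076.

\bibitem{Bab13}
M.~Babka, T.~Balyo, O.~\v{C}epek, \v{S}.~Gursk\'y, P.~Ku\v{c}era and
V.~Vl\v{c}ek.
Complexity issues related to propagation completeness.
\emph{Artificial Intelligence} 203, 2013.

\bibitem{Bac07}
F.~Bacchus.
GAC via unit propagation.
In \emph{Proceedings of CP 2007}, Springer, 2007.

\bibitem{Bha21}
S.~Bhaskar.
Thicket density.
\emph{Journal of Symbolic Logic} 86, 2021.

\bibitem{BA05}
S.~Brand and K.~R. Apt.
Schedulers and redundancy for a class of constraint propagation rules.
\emph{Theory and Practice of Logic Programming} 5, 2005.
arXiv:cs/0403037.

\bibitem{BG19}
B.~Bukh and X.~Goaoc.
Shatter functions with polynomial growth rates.
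\emph{SIAM Journal on Discrete Mathematics} 33, 2019.

\bibitem{CGFS86}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer.
Some intersection theorems for ordered sets and graphs.
\emph{Journal of Combinatorial Theory, Series A} 43, 1986.

\bibitem{DP92}
R.~Dechter and J.~Pearl.
Structure identification in relational data.
\emph{Artificial Intelligence} 58, 1992.

\bibitem{Got12}
G.~Gottlob.
On minimal constraint networks.
\emph{Artificial Intelligence} 191--192, 2012.
arXiv:1103.1604.

\bibitem{GK13}
M.~Gwynne and O.~Kullmann.
Trading inference effort versus size in CNF knowledge compilation.
arXiv:1310.5746, 2013.

\bibitem{Heg95}
T.~Heged\H{u}s.
Generalized teaching dimensions and the query complexity of learning.
In \emph{Proceedings of COLT 1995}, ACM, 1995.

\bibitem{HLL00}
D.~P. Helmbold, N.~Littlestone and P.~M. Long.
Apple tasting.
\emph{Information and Computation} 161, 2000.

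\bibitem{KS73}
D.~J. Kleitman and J.~Spencer.
Families of $k$-independent sets.
\emph{Discrete Mathematics} 6, 1973.

\bibitem{KS20}
P.~Ku\v{c}era and P.~Savick\'y.
Bounds on the size of PC and URC formulas.
\emph{Journal of Artificial Intelligence Research} 69, 2020.
arXiv:2001.00819.

\bibitem{Lit88}
N.~Littlestone.
Learning quickly when irrelevant attributes abound: a new linear-threshold
algorithm.
\emph{Machine Learning} 2, 1988.

\bibitem{Mon74}
U.~Montanari.
Networks of constraints: fundamental properties and applications to picture
processing.
\emph{Information Sciences} 7, 1974.

\bibitem{Sau72}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A} 13, 1972.

\bibitem{She72}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in
infinitary languages.
\emph{Pacific Journal of Mathematics} 41, 1972.

\bibitem{SWZ00}
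D.~R. Stinson, R.~Wei and L.~Zhu.
Some new bounds for cover-free families.
\emph{Journal of Combinatorial Theory, Series A} 90, 2000.

\end{thebibliography}

\end{document}
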